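# Smoothness Adaptivity in Over-Parameterized Neural Networks: Smooth Activations Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with smooth activations attain minimax rates over Sobolev classes at constant depth, but deeper ReLU networks attain the same rates. We identify a property that only smooth activations have. Consider empirical risk minimization (ERM) over fully connected networks of any fixed depth, with polynomial width exceeding the sample size $n$, regularized only by a bound on the weights. For a Lipschitz activation, we prove that the following are equivalent:

- the activation is not affine and has bounded derivatives of all positive orders;
- from noisy data, ERM attains the distribution-free risk $n^{-2s/(2s+d)+o(1)}$ over $W^{s,\infty}([0,1]^d)$ for every $s$;
- from noiseless data, every ERM attains the optimal error $n^{-s/d+o(1)}$ for every $s$, with one weight bound serving all $s$.

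For smooth activations we also obtain optimal rates in Sobolev norms, and the loss $n^{o(1)}$ is polylogarithmic for tanh, GELU and SiLU. If the activation has only $\alpha$ derivatives, the noisy rate cannot improve beyond smoothness $\alpha+(d+1)/2$, whatever the depth.

## 1 Introduction

Smooth activations such as GELU, SiLU and tanh are the default in large models and in scientific computing. Liu, Wang, Wu and Zhang (2026) proposed an explanation. They showed that smooth networks of depth seven are *smoothness adaptive*: for every $s$, ERM attains the minimax rate over $W^{s,\infty}$ up to a logarithm. They also showed that the approximation order of ReLU networks is capped by their depth.

That advantage disappears once the ReLU network is given more layers. Moreover, the guarantees on both sides tune the number of parameters to $s$ and keep it far below $n$. They rest on covering-number bounds, which cannot certify a squared error below $1/n$. Liu et al. leave three problems open: model-specific generalization lower bounds, learning from noiseless data, and rates in Sobolev norms. Behind all three is one question:

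> *Is there something that networks achieve with a smooth activation and with no other, regardless of depth?*

### 1.1 Our Contributions

We answer this question for over-parameterized networks whose weights are bounded entrywise. This is the constraint associated with AdamW (Xie and Li, 2024).

- **A characterization.** At every fixed depth $L\ge2$ and in every dimension, ERM is smoothness adaptive if and only if the activation is smooth and not affine. This holds among all Lipschitz activations, for both noisy and noiseless data (Theorem 6.2).

- **Optimal learning without noise, in Sobolev norms.** With a smooth activation, *every* empirical risk minimizer recovers the derivatives of order $k$ at the rate $n^{-(s-k)/d+o(1)}$. All layers are trained, and no hyperparameter depends on $s$ (Theorem 5.1). We also treat all noise levels up to one, and collocation solvers for the Poisson equation.

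- **A depth-independent ceiling for all other activations.** With $\alpha$ derivatives, no choice of weight bound or minimizer beats the minimax exponent for smoothness $\alpha+(d+1)/2$ (Theorem 6.1). In dimension one the ceiling is $n^{-4/5}$ for ReLU and $n^{-6/7}$ for ELU.

The proofs have two main ingredients. The first is a single *bandwidth* parameter, which governs both what a smooth network can approximate and what it can hide between samples. The second is an averaging over the weights of one neuron, which turns any wavelet coefficient of the activation into a localized bump.

**Depth cannot replace smoothness.** When complexity is controlled by counting parameters, depth and smoothness are two routes to the same rates. When it is controlled by the size of the weights, only smoothness works.

## 2 Related Work

**Approximation results.** Optimal rates for smooth activations go back to Mhaskar (1996). De Ryck et al. (2021) give Sobolev-norm bounds for tanh networks with controlled weights. Fu and Wang (2026), J. Li et al. (2026), and Bi and Deng (2026) obtain optimal rates with prescribed shallow features. Our Theorem 4.1 is a result of this kind for a general activation and depth. It uses the ridgelet idea of Murata (1996), Candès (1999), and Sonoda and Murata (2017).

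**Generalization results.** Networks of tuned size are minimax optimal, at least up to logarithms, with ReLU (Schmidt-Hieber, 2020; Kohler and Langer, 2021; Nagler, 2026), with ELU or softsign (Ohn and Kim, 2019), and with smooth activations at constant depth (Liu et al., 2026).

For over-parameterized shallow ReLU networks under a path-norm constraint, Yang and Zhou (2024) prove optimality for $s<(d+3)/2$. This is the threshold in our Theorem 6.1 for $\alpha=1$, and it agrees with the entropy exponent of Siegel and Xu (2024).

Bounding the complexity of a wide smooth network through its derivatives is due to G. Li et al. (2021); see also Attali (2026). Kohler (2025) uses this idea to obtain near-minimax noisy rates for a parallel sigmoid architecture, and our Theorem 5.2(i) relies on it too. We know of no earlier result deducing smoothness of the activation from a learning rate.

**Noiseless data.** The optimal error from exact samples is of order $n^{-s/d}$ (Krieg and Sonnleitner, 2024). Fast rates for networks are known for specially designed architectures (Adcock and Dexter, 2021), and W. Li et al. (2026) study minimum-norm interpolation in variation spaces. Grohs and Voigtlaender (2024) and Grohs and Trödler (2026) obtain negative results by hiding bumps between samples, an idea we also use. Our Theorem 4.2 adapts the sampling inequalities of Narcowich et al. (2005) and Rieger and Zwicknagl (2010).

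| Reference | Activation | Depth | Size | Data ||---|---|---|---|---|
| Nagler (2026) | ReLU | depends on $s$ | tuned to $s$ | noisy |
| Liu et al. (2026) | smooth | 7 | tuned to $s$ | noisy |
| Yang and Zhou (2024) | ReLU, $s<\frac{d+3}2$ | 2 | over-parameterized | noisy |
| Kohler (2025) | sigmoid | depends on $s$ | over-parameterized | noisy |
| **This paper** | **exactly the smooth non-affine ones** | any $L\ge2$ | over-parameterized | noisy and noiseless |

*Table 1: Nearly minimax learning guarantees, valid for all $s$ unless stated otherwise.*

## 3 Preliminaries

**Notations.** Let $\Omega=[0,1]^d$. We write $\|\cdot\|_{n,p}$ for the $L^p$ norm of the empirical measure of $x_1,\dots,x_n$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ when $p=2$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event holds *with high probability* if it fails with negligible probability. Constants, including those in $\lesssim$, depend only on fixed quantities such as $\phi,d,L,a,s$. All asymptotic statements are for sufficiently large $n$.

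**The target function class.** Write $s=r+\zeta$ with $r$ an integer and $\zeta\in(0,1]$. The $W^{s,\infty}$ norm is the maximum of the sup norms of the derivatives of order at most $r$ and the $\zeta$-Hölder constants of those of order $r$. We set $W^{0,\infty}=L^\infty$ and denote the unit ball of $W^{s,\infty}(\Omega)$ by $\mathcal W^s$.

**The neural network model.** Fix $L\ge2$ and $a\ge2L-3$. We consider the networks
$$x\mapsto W_L\,\phi\big(\cdots\phi(W_1x+b_1)\cdots\big)+b_L$$
of hidden width $M=\lceil3n^a\rceil$ whose weight matrices have entries in $[-B,B]$. For two layers, width $3n$ is thus allowed. Unlike Liu et al. (2026), we leave the biases unrestricted. Define the *gain* and the *bandwidth* by
$$A=MB,\qquad K=BA^{L-2},\qquad\text{so that }A=(KM)^{1/(L-1)}.$$
Since $K$ increases with $B$, we denote the class by $\mathcal H_K$. These classes are nested.

**The estimator.** We observe $y_i=f^\star(x_i)+\xi_i$, where the $x_i\sim\rho$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent and $0\le\sigma\le1$. An *ERM* is any $\hat f\in\mathcal H_K$ with
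$$\|\hat f-y\|_n^2\le\inf_{f\in\mathcal H_K}\|f-y\|_n^2+e^{-n}.$$
The tolerance only ensures existence. Let $\mathbb T$ clip values to $[-2,2]$. For $\sigma=1$ and a measurable choice of ERM, the distribution-free risk is
$$\mathcal R_n(s)=\sup_\rho\sup_{f^\star\in\mathcal W^s}\mathbb E\,\|\mathbb T\hat f-f^\star\|_{L^2(\rho)}^2,$$
where $\rho$ ranges over all distributions on $\Omega$.

**The activation assumptions.** The activation $\phi$ is always Lipschitz. Its *smoothness index* is
$$\alpha(\phi)=\sup\{\beta\ge1:\phi'\in W^{\beta-1,\infty}(\mathbb R)\}.$$
We call $\phi$ *smooth* if $\alpha(\phi)=\infty$, that is, if $\phi^{(j)}$ exists and is bounded for every $j\ge1$.

For smooth $\phi$, fix integers $m=m_n\to\infty$ and numbers $q=q_n=n^{o(1)}$ such that
$$q\ge\max\{m,\log n\},\qquad\|\phi^{(j)}\|_\infty\le q^j\ \ (1\le j\le m),\qquad q^{-m}\text{ is negligible}.\tag{1}$$
They exist by Lemma A.1. The *critical bandwidth* is $\bar K=n^{1/d}q^{-2L-4}$.

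**Examples.** Sigmoid, tanh, softplus, SiLU and GELU are smooth, with $q\asymp\log n$. ReLU, leaky ReLU, SELU and hard-swish have $\alpha=1$. ELU and softsign have $\alpha=2$.

## 4 Approximation Theory: One Bandwidth Controls Accuracy and Stability

**Theorem 4.1 (Approximation).** *Let $\phi$ be smooth and not affine, and let $1\le K\le\bar K$. For every $f^\star\in\mathcal W^s$ there is $g\in\mathcal H_K$ such that, for all integers $0\le k<s$,*
$$\|g-f^\star\|_{L^\infty(\Omega)}\lesssim K^{-s},\qquad\|g-f^\star\|_{W^{k,\infty}(\Omega)}\lesssim q^CK^{k-s}.$$

The next result shows that no network of this bandwidth can misbehave between the samples.

**Theorem 4.2 (Sampling inequality).** *Let $\phi$ be smooth, let $1\le K\le\bar K$, and let $\rho$ have a density bounded below on $\Omega$. With high probability, simultaneously for all $f\in\mathcal H_K$, $f^\star\in\mathcal W^s$, $p\in[1,\infty]$ and integers $0\le k<s$,*
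$$\|f-f^\star\|_{W^{k,p}(\Omega)}\lesssim q^CK^k\big(\|f-f^\star\|_{n,p}+K^{-s}\big).$$

This bound has no additive term of order $n^{-1/2}$, and it holds however $f$ was trained. Both theorems are proved in Appendix B.

## 5 Learning Theory: Optimal Rates with and without Noise

In this section $\phi$ is smooth and not affine. The proofs are in Appendix C.

**Theorem 5.1 (Noiseless data).** *Let $\sigma=0$, let $\rho$ have a density bounded below, and take $K=\bar K$. With high probability, for every $f^\star\in\mathcal W^s$, every ERM satisfies*
$$\|\hat f-f^\star\|_{W^{k,2}(\Omega)}\lesssim q^C\,n^{-(s-k)/d}\qquad(0\le k<s).$$
*If $\|\cdot\|_n$ is replaced by $\|\cdot\|_{n,p}$ in the definition of ERM, the same bound holds in $W^{k,p}(\Omega)$, for any $p\in[1,\infty]$.*

No method has a better exponent. Among $2n$ or more grid cells, half contain no sample, and each of those can hide a bump of height comparable to $n^{-s/d}$.

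**Remark (The critical bandwidth).** The class $\mathcal H_{\bar K}$ does not depend on $s$ or $k$. Its bandwidth is essentially the largest possible. If $K\ge n^{1/d+\varepsilon}$, some network in $\mathcal H_K$ vanishes on the sample and has sup norm $\gtrsim1$ (Appendix D.2).

**Theorem 5.2 (Noisy data).** *Take $K=\min\{(n/\sigma^2)^{1/(2s+d)},\bar K\}$.*

*(i) If $\sigma=1$, every choice of ERM has $\mathcal R_n(s)\lesssim q^Cn^{-2s/(2s+d)}$.*

*(ii) Let $\rho$ have a density bounded below and let $f^\star\in\mathcal W^s$. Uniformly in $\sigma\in(0,1]$, with high probability every ERM satisfies*
$$\|\hat f-f^\star\|_{W^{k,2}(\Omega)}\lesssim q^C\Big[(\sigma^2/n)^{\frac{s-k}{2s+d}}+n^{-\frac{s-k}d}\Big]\qquad(0\le k<s).$$

For fixed $\sigma$, these are the minimax exponents of Stone (1982).

Existing analyses of physics-informed networks give statistical rates (Lu et al., 2022) or error certificates involving a smoothness norm of the trained network (Bonito et al., 2024). Our bounds give arbitrarily high order for the plain collocation loss.

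**Corollary 5.3 (Poisson equation).** *Let $u\in\mathcal W^s$ with $s>2$. Draw $n$ uniform points $x_i\in\Omega$ and $n$ uniform points $x_i'\in\partial\Omega$. Let $\hat f$ minimize*
$$\frac1n\sum_i|\Delta f(x_i)-\Delta u(x_i)|^2+\frac1n\sum_i|f(x_i')-u(x_i')|^2$$
*over $\mathcal H_{\bar K}$, up to $e^{-n}$. With high probability, $\|\hat f-u\|_{L^2(\Omega)}\lesssim q^Cn^{-(s-2)/d}$.*

## 6 The Smoothness Bottleneck at Every Depth

The lower bounds use only the targets $0$ and $f_1(x)=e^{x_1}/3$. Both are analytic and belong to every $\mathcal W^s$. The proofs are in Appendix D.

**Theorem 6.1 (Saturation).** *Suppose $\alpha=\alpha(\phi)<\infty$, and put*
$$s_\phi=\alpha+\frac{d+1}2.$$
*Fix $s>0$, $\varepsilon\in(0,1)$ and any deterministic bandwidths $K_n\in(0,\infty]$.*

*(i) For infinitely many $n$, every choice of ERM satisfies*
$$\mathcal R_n(s)\ge n^{-\frac{2s_\phi}{2s_\phi+d}-\varepsilon}.$$

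*(ii) Let $\sigma=0$. For infinitely many $n$ and every set of $n$ sample points, there are $f^\star\in\{0,f_1\}$ and an ERM with*
$$\|\hat f-f^\star\|_{L^\infty(\Omega)}\ge n^{-1-\alpha/d-\varepsilon},\qquad\|\hat f-f^\star\|_{L^2(\Omega)}\ge n^{-C},$$
*where $C$ does not depend on $s$.*

*For the non-smooth examples in Section 3, both statements hold for all large $n$.*

Combining the upper and lower bounds gives our main result.

**Theorem 6.2 (Characterization).** *Let $\phi$ be Lipschitz, $d\ge1$, $L\ge2$ and $a\ge2L-3$. The following are equivalent.*

*(a) $\phi$ is smooth and not affine.*

*(b) For every $s>0$, some bandwidths $K_n$ and some choice of ERM give $\mathcal R_n(s)\le n^{-2s/(2s+d)+o(1)}$.*

*(c) There is one sequence $K_n$ with the following property for noiseless uniform samples. For every $s>0$, with probability tending to one, every ERM for every $f^\star\in\mathcal W^s$ satisfies $\|\hat f-f^\star\|_{L^2(\Omega)}\le n^{-s/d+o(1)}$.*

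*Proof.* Theorems 5.1 and 5.2 show that (a) implies (b) and (c). If $\phi$ is affine, so are all the networks, and they cannot approximate $f_1$. If $\alpha(\phi)<\infty$, Theorem 6.1 contradicts (b) and (c) for large $s$. ∎

**Weight decay.** Theorem 6.1(ii) concerns the worst minimizer, so one might hope that a penalty selects a good one. For ReLU it does not.

**Proposition 6.3.** *For noiseless uniform samples, consider minimizers of $\|f-y\|_n^2+\lambda\sum_\ell\|W_\ell\|_F^2$ with unconstrained weights.*

*(i) Let $\phi$ be smooth and not affine, and let $L=2$. For each $s$ there is $\lambda_n$ such that, with high probability, every minimizer for every $f^\star\in\mathcal W^s$ has uniform error at most $n^{\frac12-\frac{2s}{d(d+2)}+o(1)}$.*

*(ii) Let $\phi$ be ReLU and $f^\star(x)=(d-\sum_lx_l)^2/(2d^2)$. With probability at least $1/2$, for all depths, all widths $M\ge n$ and all $\lambda>0$, every minimizer has uniform error at least $(2n)^{-2/d}/(4d^2)$.*

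## 7 Proof Sketches

### 7.1 Proof Sketch of Theorems 4.1–5.2

Derivatives of order $j$ of a smooth network grow like $K^j$, up to powers of $q$ and a polynomial prefactor. The whole nonlinear class therefore lies within a negligible distance of one space of piecewise polynomials, on cells slightly smaller than $1/K$. When $K\le\bar K$, each cell holds enough samples to control its polynomial.

Conversely, mixtures of neurons reproduce every frequency up to a constant multiple of $K$. The resolution that the class can use and the resolution that it can hide thus agree up to $n^{o(1)}$.

### 7.2 Proof Sketch of Theorem 6.1

If $AK^\alpha$ is small, every network is nearly polynomial along lines and cannot fit $f_1$. Otherwise, a large wavelet coefficient of $\phi$ at scale $K/T$ produces bumps of width $1/T$ and height about $T^{-\alpha}$.

Placing $T^d$ such bumps with random signs costs only a factor $T^{(d+1)/2}$ in the output weights, because their representing measures partly cancel. ERM must then fit the noise at $T^d$ locations as long as $T^{-s_\phi}\ge\sqrt{T^d/n}$. This forces a risk of order $T^d/n$.

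## 8 Conclusions

For over-parameterized networks with bounded weights, adaptivity to all smoothness orders is equivalent to smoothness of the non-affine activation. Depth plays no part in this criterion.

Several questions remain. The least favorable design in Theorem 6.1(i) is discrete and depends on $n$, and we do not prove that bound for the uniform design. The exponent in Proposition 6.3(i) grows linearly in $s$ but falls short of the minimax one. Finally, our results describe the minimizers, and say nothing about the cost of finding them.

# Appendix

## A Technical Preliminaries

**Lemma A.1.** *For smooth $\phi$, sequences satisfying (1) exist. For the smooth examples in Section 3, one may take $q\asymp\log n$.*

*Proof.* Let $m$ be the largest integer with $m+\max_{1\le j\le m}\|\phi^{(j)}\|_\infty^{1/j}\le\log n$, and put $q=\log n+n^{1/\sqrt m}$. Then $m\to\infty$, $q=n^{o(1)}$ and $q^{-m}\le n^{-\sqrt m}$.

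In the examples, $\phi'$ is bounded and holomorphic on $|\operatorname{Im}z|<1$. Cauchy's estimate gives $\|\phi^{(j)}\|_\infty\le(Cj)^j$, so we can take $m=\lceil\log n\rceil$ and $q=Cm$. ∎

The next lemma carries the input to the last hidden layer while losing only a constant factor of the bandwidth.

**Lemma A.2.** *Let $\phi$ be non-constant. There are $c,\varepsilon_0>0$ such that the following holds whenever $A\ge1$ and $K\le\varepsilon_0A$. The first $L-2$ hidden layers can be fixed so that each neuron of the last hidden layer can be any of*
$$N_{w,b}(x)=\phi\big(w\cdot\boldsymbol\chi(x)+b\big),\qquad\|w\|_\infty\le K':=cK,\quad b\in\mathbb R.$$
*Here $\boldsymbol\chi(x)=(\chi(x_1),\dots,\chi(x_d))$, where $\chi$ is continuous, $\chi(0)=0$ and $\chi(1)=1$. If $\phi$ is smooth, then $\chi$ is a diffeomorphism of $[0,1]$, and each derivative of $\chi^{-1}$ is bounded independently of $M$ and $B$.*

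*Proof.* Choose $t_0$ at which $\phi'$ exists and is nonzero. For some $c_0,\varepsilon_0\in(0,1)$, we have $|\phi(t_0+\tau)-\phi(t_0)|\ge c_0\tau$ for $0\le\tau\le\varepsilon_0$. If $\phi$ is smooth, we also arrange $|\phi'|\ge c_0$ on $[t_0,t_0+\varepsilon_0]$.

Put $\tau_\ell=B\,(c_0A/(2d))^{\ell-1}$. Then $\tau_\ell\le K/A\le\varepsilon_0$ for $\ell\le L-2$. Define $\chi_1=\mathrm{id}$ and
$$\chi_{\ell+1}=\Theta_\ell\circ\chi_\ell,\qquad\Theta_\ell(t)=\frac{\phi(t_0+\tau_\ell t)-\phi(t_0)}{\phi(t_0+\tau_\ell)-\phi(t_0)}.$$

We claim that layer $\ell$ can form every pre-activation $w\cdot\boldsymbol\chi_\ell(x)+b$ with $\|w\|_\infty\le\tau_\ell$. This is clear for $\ell=1$. Given the claim for $\ell$, fill that layer with $\lfloor M/d\rfloor$ copies of $\phi(t_0+\tau_\ell\chi_\ell(x_l))$ for each coordinate $l$. The next layer can then give $\chi_{\ell+1}(x_l)$ any coefficient of size up to $B\lfloor M/d\rfloor c_0\tau_\ell\ge\tau_{\ell+1}$.

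Take $\chi=\chi_{L-1}$ and $K'=\tau_{L-1}$. In the smooth case, $\Theta_\ell'\ge c_0/\|\phi'\|_\infty$ and $|\Theta_\ell^{(j)}|\le\|\phi^{(j)}\|_\infty/c_0$ on $[0,1]$. This gives the last assertion. ∎

**Lemma A.3 (Discretization).** *Let $\mu$ be a signed measure on $[-K',K']^d\times\mathbb R$ with total variation $\|\mu\|\le A/2$. Let $F$ be a $|\mu|$-integrable map into $\mathbb R^D$, where $D+1\le M/2$. Then $\int F\,d\mu=\sum_jc_jF(w_j,b_j)$, with $|c_j|\le B$ and at most $D+1+\|\mu\|/B\le M$ terms.*

*Proof.* The mean of an integrable random vector in $\mathbb R^D$ lies in the convex hull of its values. By Carathéodory's theorem, $\int F\,d\mu$ is therefore a combination of $D+1$ values of $F$ whose coefficients have absolute sum at most $\|\mu\|$. Split each coefficient $c$ into $\lceil|c|/B\rceil$ equal parts. ∎

Fix a real, even Schwartz function $\psi$ with $\hat\psi$ supported in $\{1/2\le|\omega|\le2\}$ and $\sum_{j\in\mathbb Z}\hat\psi(2^{-j}\omega)=1$ for $\omega\ne0$. Define
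$$\Lambda(\eta,b_0)=\int\psi(b)\,\phi(b_0+\eta b)\,db.$$
For dyadic $\eta$, these are the Littlewood–Paley blocks of $\phi$. We use two facts.

- **(F1)** If $\phi$ is not affine, then $\Lambda\not\equiv0$. Otherwise $\hat\phi$ is supported at the origin, and $\phi$ is a Lipschitz polynomial.
- **(F2)** If $\beta'>\alpha(\phi)$, there are arbitrarily small $\eta$, and points $b_0$, with $|\Lambda(\eta,b_0)|\ge\eta^{\beta'}$. Otherwise Bernstein's inequality puts the bounded function $\phi'$ in $B^{\beta'-1}_{\infty,\infty}$. This space embeds in $W^{\beta-1,\infty}$ for all $1\le\beta<\beta'$ (Triebel, 1983), contradicting the definition of $\alpha(\phi)$.

**Lemma A.4 (Bumps).** *Let $\kappa\in C_c^\infty((-1,1)^d)$ be a probability density, and let*
$$G(u)=\iint\kappa(w)\,\psi(b)\,\phi\big(b_0+\eta(w\cdot u+b)\big)\,db\,dw,\qquad u\in\mathbb R^d.$$
*Then $G(0)=\Lambda(\eta,b_0)$, and $|G(u)|\le C_r\,\eta\,(1+\|u\|_\infty)^{-r}$ for every $r$, with $C_r$ independent of $\eta$ and $b_0$.*

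*Proof.* The value at $0$ is immediate. Since $\hat\psi$ vanishes near $0$, we can write $\psi=\psi_r^{(r)}$ with $\psi_r$ Schwartz and of mean zero. Put
$$\Phi_r(t)=\int\psi_r(b-t)\,\phi(b_0+\eta b)\,db.$$
Subtracting the constant $\phi(b_0+\eta t)$ from $\phi$ and using the Lipschitz bound gives $|\Phi_r|\le C_r\eta$.

Now $\Phi_0=(-1)^r\Phi_r^{(r)}$ and $G(u)=\int\kappa(w)\Phi_0(w\cdot u)\,dw$. For $\|u\|_\infty\le1$, use the bound on $\Phi_0$. Otherwise, integrate by parts $r$ times in a coordinate $w_l$ with $|u_l|=\|u\|_\infty$. ∎

## B Approximation Theory: Proofs

In Appendices B and C, $\phi$ is smooth and $1\le K\le\bar K$. Since $M\ge n^{2L-3}$ and $K\le n^{1/d}$,
$$\big(A/K^{1+d/2}\big)^{L-1}=M/K^{L-2+(L-1)d/2}\ge n^{(L-1)/2}.$$
Hence
$$\sqrt n\,K^{1+d/2}\le A\le KM\le n^{C}.\tag{2}$$

Partition $\Omega$ into $N^d$ equal cubes, where $N=\lceil q^{2L}K\rceil$. Let $V$ be the space of functions that are polynomials of degree less than $m$ on each cube. Then
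$$\dim V\le(qN)^d\lesssim q^{(2L+1)d}K^d=o(n).$$
Let $Pf\in V$ consist of the Taylor polynomials of degree $m-1$ of $f$, taken at one corner of each cube. Derivatives of elements of $V$ are taken cube by cube.

**Lemma B.1.** *For each fixed multi-index $\gamma$, the quantity $\|D^\gamma(f-Pf)\|_\infty$ is negligible. This holds uniformly over $f\in\mathcal H_K$ and over the neurons of their last hidden layers.*

*Proof.* Say that $z$ has *scale* $\Gamma$ if $|D^\gamma z|\le\Gamma^{|\gamma|}$ for $1\le|\gamma|\le m$. The first pre-activations have scale $B$.

Faà di Bruno's formula writes a derivative of order $j\le m$ of $\phi(z)$ as a sum over the set partitions of $j$ objects. There are at most $j^j\le q^j$ of them, and by (1) each term is at most $q^j\Gamma^j$. So $\phi(z)$ has scale $q^2\Gamma$. Since $A\ge1$, the next pre-activations have scale $Aq^2\Gamma$.

The last hidden neurons therefore have scale $q^{2L-2}K$, and the output layer multiplies derivative bounds by at most $A$. For $j=|\gamma|<m$, Taylor's theorem gives
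$$\|D^\gamma(f-Pf)\|_\infty\le A\,(q^{2L-2}K)^m\,\frac{(d/N)^{m-j}}{(m-j)!}\le e^dAN^jq^{-2m}.$$
This is negligible by (1) and (2). ∎

### B.1 Proof of Theorem 4.2

Let $R=4dm^2$, and split each cube $Q$ into $R^d$ equal subcubes. Since $K\le\bar K$, we have $n(RN)^{-d}\gtrsim q^{2d}\ge\log^2n$. By Chernoff's inequality and a union bound, with high probability every subcube contains $\gtrsim n(RN)^{-d}$ samples. We work on this event.

For $v\in V$, Markov's polynomial inequality gives
$$\|D^\gamma v\|_{L^\infty(Q)}\le(2m^2N)^{|\gamma|}\|v\|_{L^\infty(Q)}.\tag{3}$$
Consequently $|v|\ge\frac12\|v\|_{L^\infty(Q)}$ throughout a subcube whose closure contains a maximum point of $|v|$ on $Q$. For $p<\infty$ this yields
$$\Big(\sum_QN^{-d}\|v\|^p_{L^\infty(Q)}\Big)^{1/p}\lesssim R^{d/p}\|v\|_{n,p},$$
and the analogous bound holds for $p=\infty$. Combining this with (3),
$$\|D^\gamma v\|_{L^p(\Omega)}\lesssim q^CK^{|\gamma|}\|v\|_{n,p}.\tag{4}$$

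Let $P^\star\in V$ be the piecewise Taylor polynomial of $f^\star$ of degree $\lceil s\rceil-1$. Then $\|D^\gamma(f^\star-P^\star)\|_\infty\lesssim N^{|\gamma|-s}$ for $|\gamma|<s$. By Lemma B.1, the function $v=Pf-P^\star$ satisfies
$$\|D^\gamma(f-f^\star-v)\|_\infty\lesssim K^{|\gamma|-s}\qquad(|\gamma|<s).\tag{5}$$
The theorem follows from (4) and (5). ∎

### B.2 Proof of Theorem 4.1

By (2), Lemma A.2 applies.

**Step 1: One frequency.** By (F1), fix $\eta,b_0$ with $\Lambda(\eta,b_0)\ne0$. Let $G$ be the corresponding bump in dimension one. It is real, continuous, integrable and nonzero, so $\hat G(\omega_0)=\int G(u)e^{-i\omega_0u}du\ne0$ for some $\omega_0>0$.

Put $U=dK'/\eta$. For $|u|\le U$ and every $r$, Lemma A.4 gives
$$e^{i\omega_0u}=\frac1{\hat G(\omega_0)}\int_{-2U}^{2U}G(u-t)\,e^{i\omega_0t}\,dt+O(K^{-r}).$$
Take $u=\omega\cdot\boldsymbol\chi(x)/\omega_0$ with $\|\omega\|_\infty\le K'\omega_0/\eta$, and insert the definition of $G$. Up to $O(K^{-r})$, this expresses $e^{i\omega\cdot\boldsymbol\chi(x)}$ as a mixture of the neurons $N_{w,b}$. The mixing measure has total variation $O(K)$ and a finite first moment in $b$.

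**Step 2: The target.** The function $f^\star\circ\boldsymbol\chi^{-1}$ has $W^{s,\infty}$ norm $O(1)$. It extends to a $2\pi$-periodic function with norm $O(1)$. By Jackson's theorem, this extension is within $O(K^{-s})$ of a trigonometric polynomial with frequencies $\|\omega\|_\infty\le K'\omega_0/\eta$. By Cauchy–Schwarz and Parseval, the coefficients of that polynomial have absolute sum $O(K^{d/2})$.

Apply Step 1 with $r\ge s+d/2$ and take real parts. We obtain a signed measure $\mu$ with
$$\Big\|f^\star-\int N_{w,b}\,d\mu\Big\|_\infty\lesssim K^{-s},\qquad\|\mu\|\lesssim K^{1+d/2}.$$

**Step 3: A finite network.** By (2), $\|\mu\|\le A/2$. Apply Lemma A.3 to $F(w,b)=PN_{w,b}\in V$. It gives $g\in\mathcal H_K$ with $Pg=\int PN_{w,b}\,d\mu$.

By Lemma B.1, $g-\int N_{w,b}\,d\mu$ is negligible. Hence $\|g-f^\star\|_\infty\lesssim K^{-s}$. The derivative bounds follow from (3) and (5) with $f=g$. ∎

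## C Learning Theory: Proofs

Throughout, $g$ is the network from Theorem 4.1.

**Proof of Theorem 5.1.** Comparison with $g$ gives $\|\hat f-f^\star\|_{n,p}\lesssim\bar K^{-s}$. Now apply Theorem 4.2. ∎

**Proof of Theorem 5.2.** Let $\Pi$ be the empirical orthogonal projection onto $V$. Comparison with $g$ gives
$$\|\hat f-f^\star\|_n^2\le\|g-f^\star\|_n^2+2\langle\xi,\hat f-g\rangle_n+e^{-n}.$$
By Lemma B.1, $\hat f-g$ is within a negligible uniform distance $\delta_n$ of $V$. Therefore
$$\langle\xi,\hat f-g\rangle_n\le\|\Pi\xi\|_n\|\hat f-g\|_n+\delta_n\|\xi\|_n,$$
and so
$$\|\hat f-f^\star\|_n^2\lesssim K^{-2s}+\|\Pi\xi\|_n^2+\delta_n\|\xi\|_n.$$

Given the design, $n\|\Pi\xi\|_n^2/\sigma^2$ is chi-squared with at most $\dim V$ degrees of freedom. It is at most $2\dim V+3\log^2n$ with high probability. Our choice of $K$ gives $\sigma^2K^d/n\le K^{-2s}$. Thus $\|\hat f-f^\star\|_n^2\lesssim q^CK^{-2s}$, both in expectation and with high probability. Part (ii) now follows from Theorem 4.2.

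For part (i) we use the following bound, valid for every $\rho$ and every finite-dimensional space $V$ (Györfi et al., 2002, proof of Theorem 11.3):
$$\mathbb E\sup_{v\in V}\Big(\|\mathbb Tv-f^\star\|_{L^2(\rho)}-2\|\mathbb Tv-f^\star\|_n\Big)_+^2\lesssim\frac{(\dim V+1)\log n}n.$$
Apply it with $v=P\hat f$. The difference $\mathbb T\hat f-\mathbb Tv$ is uniformly negligible, and clipping does not increase the distance to $f^\star$. This proves (i). ∎

**Proof of Corollary 5.3.** Put $h=\hat f-u$ and $K=\bar K$. By Theorem 4.1 with $k=2$, both terms of the loss at $\hat f$ are $\lesssim q^CK^{2(2-s)}$.

Let $v$ be as in (5). Apply (4) to $\Delta v\in V$. Apply it also, in dimension $d-1$, to the restriction of $v$ to each face of $\Omega$. Together with (5), this gives
$$\|\Delta h\|_{L^2(\Omega)}+\|h\|_{L^2(\partial\Omega)}\lesssim q^CK^{2-s}.$$

Let $z$ solve $\Delta z=h$ with zero boundary values. Since $\Omega$ is convex, $\|z\|_{W^{2,2}}\lesssim\|h\|_{L^2}$ (Grisvard, 1985). Green's formula gives
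$$\|h\|_{L^2}^2=\int_\Omega z\,\Delta h+\int_{\partial\Omega}h\,\partial_\nu z,$$
and the trace theorem completes the proof. ∎

## D Proofs for Section 6

### D.1 Too Rigid or Too Rough

**Lemma D.1.** *Let $\beta\ge1$, $\phi'\in W^{\beta-1,\infty}(\mathbb R)$ and $A\ge1$. On each unit segment parallel to the first axis, every $f\in\mathcal H_K$ is within $CAK^\beta$ of a polynomial of degree less than $\lceil\beta\rceil$.*

*Proof.* Put $|h|_\beta=\|h'\|_{W^{\beta-1,\infty}(\mathbb R)}$. By the chain rule, $|h|_\beta\lesssim1$ implies $|\phi\circ h|_\beta\lesssim1$. Since $A\ge1$, we also have $|A\,h(\cdot/A)|_\beta\le|h|_\beta$.

Let $t$ parametrize the line. We claim that the pre-activations of layer $\ell$ have the form $h(BA^{\ell-1}t)$ with $|h|_\beta\lesssim1$. This is clear for $\ell=1$. If it holds for $\ell$, each pre-activation of the next layer equals $A\,\tilde h(BA^{\ell-1}t)$ with $|\tilde h|_\beta\lesssim1$. This has the claimed form, with $h=A\,\tilde h(\cdot/A)$.

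In particular, the output is $A\,\tilde h(Kt)$ with $|\tilde h|_\beta\lesssim1$. Apply Taylor's theorem to $\tilde h$. ∎

**Lemma D.2.** *Let $\alpha=\alpha(\phi)<\infty$ and fix $\theta,\epsilon>0$. There are bandwidths $K^\circ=K_n^\circ\le1$, with gains $A^\circ\lesssim n^a$, for which Lemma A.2 applies and the following hold.*

*(i) For a fixed distribution $\rho_1$, every $f\in\mathcal H_{K^\circ}$ satisfies*
$$\|f-f_1\|_{L^2(\Omega)}\gtrsim1,\qquad\|\mathbb Tf-f_1\|_{L^2(\rho_1)}\gtrsim1.$$

*(ii) For infinitely many $n$ there is a bump $G$, of scale $\eta$, such that*
$$T:=K'/\eta\asymp n^\theta,\qquad A^\circ|G(0)|\ge n^{-\theta\alpha-\epsilon},$$
*and $\sup_{\|u\|_\infty\ge n^\epsilon}|G(u)/G(0)|$ is negligible. Here $K'=cK^\circ$.*

*Proof.* Choose $1\le\beta\le\alpha<\beta'$ with $\phi'\in W^{\beta-1,\infty}$ and $(a+\theta)(\beta'-\beta)<\epsilon$. Define $K^\circ$ by $A^\circ(K^\circ)^\beta=c_1$, where $c_1$ is a small constant. With $\nu=a/(1+\beta(L-1))$, this gives
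$$K^\circ\asymp n^{-\nu},\qquad A^\circ\asymp n^{\nu\beta}.$$
In particular, Lemma A.2 applies.

(i) Let $r=\lceil\beta\rceil$, and let $\rho_1$ be uniform on the points $(j/r,0,\dots,0)$ for $0\le j\le r$. The function $e^t/3$ has positive distance from the polynomials of degree less than $r$ in $L^2[0,1]$. The same holds on these $r+1$ points, because its $r$-th difference is nonzero. For small $c_1$, Lemma D.1 gives both bounds. Clipping is harmless, since $|\mathbb Tf-f_1|\ge\min\{1,|f-f_1|\}$.

(ii) Take $\eta,b_0$ from (F2), and set $n=\lceil\eta^{-1/(\nu+\theta)}\rceil$. Then $T\asymp n^\theta$ and
$$A^\circ|G(0)|\gtrsim n^{\nu\beta-(\nu+\theta)\beta'}.$$
The exponent exceeds $-\theta\alpha-\epsilon$ by the choice of $\beta$ and $\beta'$. Since $|G(0)|\ge n^{-C}$, the tail bound follows from Lemma A.4. ∎

For the non-smooth examples in Section 3, part (ii) holds for all large $n$. Each of them has a point $t_1$ at which
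$$\phi(t_1+t)=\text{polynomial}+c\,t_+^\alpha+O(|t|^{\alpha+1}),\qquad c\ne0.$$
All moments of $\psi$ vanish, so
$$\Lambda(\eta,t_1+\eta v)=c\,\eta^\alpha\int\psi(b)(v+b)_+^\alpha\,db+O(\eta^{\alpha+1}).$$
The integral is nonzero for some $v$, because the Fourier transform of $t_+^\alpha$ does not vanish away from the origin. Hence every small $\eta$ can be used.

### D.2 Proof of Theorem 6.1

We choose $0<\epsilon<\theta$ below, and take $n$ as in Lemma D.2(ii). If $K_n\le K^\circ$, both parts of the theorem follow from Lemma D.2(i) with $f^\star=f_1$. So assume $\mathcal H_{K_n}\supset\mathcal H_{K^\circ}$, and take $f^\star=0$.

**Step 1: A family of bumps.** Let $H=\lfloor Tn^{-\epsilon}\rfloor$ and $J=H^d\asymp n^{d(\theta-\epsilon)}$. Enumerate the grid $H^{-1}\{1,\dots,H\}^d$ as $z_1,\dots,z_J$. By the intermediate value theorem, there are points $p_i\in\Omega$ with $\boldsymbol\chi(p_i)=z_i$. For $c\in\mathbb R^J$, set
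$$U_c(x)=\frac1{G(0)}\sum_ic_i\,G\big(T(\boldsymbol\chi(x)-z_i)\big).$$
Since $T\|z_i-z_j\|_\infty\ge n^\epsilon$ for $i\ne j$,
$$\max_i|U_c(p_i)-c_i|=o(1)\,\|c\|_\infty.\tag{6}$$

Shifting $b$ in the definition of $G$ gives
$$G(0)\,U_c(x)=\iint\kappa(w)\Big[\sum_ic_i\psi(b+Tw\cdot z_i)\Big]N_{K'w,\,b_0+\eta b}(x)\,db\,dw.$$
Define
$$\mathfrak m(c)=\iint\kappa(w)\Big|\sum_ic_i\psi(b+Tw\cdot z_i)\Big|\,db\,dw.$$
Lemma A.3, applied to point evaluations, now gives:

$(\ast)$ *If $\mathfrak m(c)\le\frac12n^{-\theta\alpha-\epsilon}$, then some network in $\mathcal H_{K^\circ}$ agrees with $U_c$ on any prescribed $n+1$ points.*

**Step 2: Random signs are cheap.** Let $e_1,\dots,e_J$ be independent uniform signs. By Jensen's inequality, and then Cauchy–Schwarz with weight $1+b^2/T^2$,
$$\mathbb E\int\Big|\sum_ie_i\psi(b+Tw\cdot z_i)\Big|\,db\le(\pi T)^{1/2}\Big(\sum_i\int\Big(1+\frac{b^2}{T^2}\Big)\psi(b+Tw\cdot z_i)^2\,db\Big)^{1/2}.$$
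Each integral on the right is $O(1)$, because $|w\cdot z_i|\le d$. Hence
$$\mathbb E\,\mathfrak m(e)\lesssim\sqrt{TJ}.\tag{7}$$

**Step 3: Noisy data.** Choose $\theta$ and $\epsilon$ with $\theta(2s_\phi+d)+2\epsilon<1$. Since $2s_\phi+d=2\alpha+2d+1$, we have $J^2=o(n)$.

Let $\rho$ be uniform on $p_1,\dots,p_J$. Let $n_i$ be the number of samples at $p_i$, let $S_i$ be the sum of their noises, and put $e_i=\operatorname{sign}S_i$. Let $\Pi$ be the empirical projection onto functions on the support of $\rho$.

By Chernoff's and Chebyshev's inequalities, there is $c_2>0$ such that, with probability tending to one,
$$\frac n{2J}\le n_i\le\frac{2n}J\ \text{ for all }i,\qquad\sum_i|S_i|\ge c_2\sqrt{nJ},\qquad\|\Pi\xi\|_n^2\le\frac{2J}n.$$
Given a design with all $n_i\ge1$, the $e_i$ are independent uniform signs. By (7) and Markov's inequality, these three events and $\mathfrak m(e)\le C\sqrt{TJ}$ hold together with probability at least $1/2$. We work on this event.

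Put $t=\frac{c_2}4\sqrt{J/n}$. Then
$$\mathfrak m(te)\lesssim J\sqrt{T/n}\lesssim n^{\theta(d+1/2)-1/2}=o\big(n^{-\theta\alpha-\epsilon}\big).$$
By $(\ast)$ and (6), the class contains a network $u$ with $u(p_i)=te_i(1+o(1))$, uniformly in $i$.

Define
$$\Gamma(f)=\|\xi\|_n^2-\|\xi-f\|_n^2=2\langle\Pi\xi,f\rangle_n-\|f\|_n^2.$$
Then
$$\Gamma(u)\ge\frac tn\sum_i|S_i|-2t^2\ge\frac{c_2^2}8\cdot\frac Jn.$$
Every ERM satisfies $\Gamma(\hat f)\ge\Gamma(u)-e^{-n}$. Therefore
$$2\sqrt{2J/n}\;\|\hat f\|_n-\|\hat f\|_n^2\gtrsim J/n,$$
which forces $\|\hat f\|_n^2\asymp J/n$.

It follows that $\max_i|\hat f(p_i)|^2\lesssim J^2/n=o(1)$, so clipping has no effect on the support of $\rho$. Thus
$$\|\mathbb T\hat f\|_{L^2(\rho)}^2\ge\tfrac12\|\hat f\|_n^2\gtrsim J/n,$$
and $\mathcal R_n(s)\gtrsim n^{d(\theta-\epsilon)-1}$. Taking $\theta$ close to $1/(2s_\phi+d)$ and $\epsilon$ small proves (i).

**Step 4: Noiseless data.** Take $\theta=1/d+2\epsilon$, so that $J>n$. The $n$ linear equations $U_c(x_j)=0$ have a nonzero solution $c$ supported on $n+1$ indices. Scale it so that $\|\psi\|_{L^1}\|c\|_1=\frac12n^{-\theta\alpha-\epsilon}$, and choose $i$ with $|c_i|=\|c\|_\infty$.

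Apply $(\ast)$ to the points $x_1,\dots,x_n,p_i$. We obtain $\hat f\in\mathcal H_{K^\circ}$ with zero training loss. By (6),
$$|\hat f(p_i)|\gtrsim\|c\|_1/n\gtrsim n^{-1-\theta\alpha-\epsilon}.$$
For small $\epsilon$, this is the sup-norm bound in (ii).

The Lipschitz constant of $\hat f$ is $\lesssim A^\circ K^\circ\lesssim n^a$. So $|\hat f|\ge\frac12|\hat f(p_i)|$ on a cube in $\Omega$ of side $n^{-C}$, which gives the $L^2$ bound. ∎

**The remark after Theorem 5.1.** By nestedness, we may assume $K=n^{1/d+\varepsilon}$ with $\varepsilon<1/4$. Then $A\ge n$ and $K/A\to0$, so Lemma A.2 applies. Repeat Steps 1 and 4 in $\mathcal H_K$, with a fixed bump from (F1), $T\asymp K$ and $\epsilon=\varepsilon/2$. The admissible size of $\|c\|_1$ is now of order $A$. The resulting network vanishes on the sample and has sup norm $\gtrsim A/n\ge1$.

### D.3 Proof of Proposition 6.3

(i) Put $K=(\bar Kq^{-3d})^{2/(d+2)}$ and $\lambda=K^{-2s-d-2}$. For $L=2$ we have $B=K$. By Lemma A.3, the network $g$ of Appendix B.2 uses $\lesssim q^{5d}K^d$ neurons, and we set all other weights to zero. Its objective value is $\lesssim q^{5d}K^{-2s}$.

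Every minimizer therefore satisfies $\|\hat f-f^\star\|_n\lesssim q^{5d/2}K^{-s}$. Its weights are $\lesssim q^{5d/2}K^{1+d/2}=o(\bar K)$, so $\hat f\in\mathcal H_{\bar K}$. Apply Theorem 4.2 with $k=0$ and $p=\infty$, using $\|\cdot\|_{n,\infty}\le\sqrt n\,\|\cdot\|_n$.

(ii) Let $\mathbf 1=(1,\dots,1)$ and $t_0=\min_i\mathbf 1\cdot x_i$. A union bound gives $t_0\ge(2n)^{-1/d}$ with probability at least $1/2$.

The target is a convex, decreasing function of $\mathbf 1\cdot x$. Its piecewise linear interpolant at the samples can thus be written as
$$\text{const}+\sum_{j\le n}c_j(\tau_j-\mathbf 1\cdot x)_+,\qquad c_j\ge0,\qquad S:=\sum_jc_j\le\frac{d-t_0}{d^2}.$$
Realize it with first-layer rows $-\sqrt{c_j}\,\mathbf 1$, one nonzero second-layer row $(\sqrt{c_j})_j$, and a single unit weight in each later layer. The product of the Frobenius norms is $\sqrt d\,S$. By homogeneity of ReLU we may equalize these norms, so that $\sum_\ell\|W_\ell\|_F^2=L(\sqrt d\,S)^{2/L}$.

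This network has zero loss, so no minimizer has a larger penalty. By the AM–GM inequality, every minimizer is $\sqrt d\,S$-Lipschitz. Between $0$ and $t_0\mathbf 1/d$ it therefore changes by at most $(dt_0-t_0^2)/d^2$. The target changes by $(dt_0-t_0^2/2)/d^2$. The error at one of these two points is at least $t_0^2/(4d^2)$. ∎
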